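# Learning an Optimal Assortment Policy under Unobserved Heterogeneity and Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all customers share one multinomial logit (MNL) model, the best assortment can be learned from any log in which each of its items appears often. We show that this *optimal item coverage* condition survives arbitrary heterogeneity and confounding, provided it is counted per customer. Every customer has her own unobserved MNL parameters, and the logged displays may depend on these parameters and on past choices in an unknown way. Suppose that assortments have at most $K$ items, attractions are bounded, and each of $n$ customers has seen each optimal item $m$ times. Once $m$ exceeds $K$ by a squared logarithmic factor, we achieve a sub-optimality gap of $\widetilde O(K/\sqrt{nm})$. This is the minimax rate for identical customers, although learning the best assortment for any one customer requires $m\gtrsim K^2$. For logs without feedback, the minimax gap is $\widetilde\Theta(K/\sqrt{nm})+e^{-\Theta(m/K)}$, so the threshold is $m\asymp K\log n$. We also show that the $\sqrt K$ advantage of uniform rewards disappears, and we determine the order of the error exponent for short stationary histories.

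## 1 Introduction

A seller who chooses an assortment from historical data must judge sets of products that were never offered. Han et al. (2025) showed when this is possible under the MNL model. If each item of the optimal assortment appears $n_{\min}$ times in the log, in any company, the minimax sub-optimality gap is $\widetilde\Theta(K/\sqrt{n_{\min}})$.

Their argument needs all customers to have the same preferences. Real customers differ, and sellers respond by showing them different products. Aggregate demand is then a mixed logit, a class rich enough to approximate any random utility model (McFadden and Train, 2000). The log is also confounded, because the people who see an item are not a random sample.

Existing offline guarantees for logit mixtures return to a much stronger condition. Dong et al. (2025) need finitely many classes, unconfounded logging, and observations of the whole optimal assortment. They also give a two-class example in which observing each item separately does not identify the optimum. This leaves the following question:

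> *What data suffice for offline assortment optimization when customers differ arbitrarily and the log is confounded?*

We answer it for logs that record customer identifiers, as loyalty programs and online platforms do. We assume nothing about the distribution of preferences beyond a bound on attractions, and we use no logging propensities.

**Sufficiency.** Suppose that each of $n$ customers has seen each optimal item $m$ times, in a log of $T$ visits. Our first algorithm, Pessimistic Race, has gap
$$\widetilde O\big(K/\sqrt{nm}\big)\qquad\text{whenever}\qquad m\gtrsim K\log^2(KT),$$
under every adaptive logging rule. Pooling the same data from identical customers could do no better. Our second algorithm, Pessimistic Tag Averaging, lowers the requirement to $m\gtrsim K\log(nK)$ when the log has no feedback. Both algorithms also learn personalized policies.

| | Demand | Logging | Coverage | Gap |
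|---|---|---|---|---|
| Han et al. (2025) | one MNL | adaptive | each optimal item, $n_{\min}$ times | $\widetilde\Theta(K/\sqrt{n_{\min}})$ |
| Dong et al. (2025) | model class of dimension $D$ | i.i.d., unconfounded | whole optimal assortment, $n_{S^\star}$ times | $\widetilde O(\sqrt{D/n_{S^\star}})$ |
| Theorems 1, 3 | any mixed logit | confounded, any feedback | each optimal item, $m\gtrsim K\log^2(KT)$ times per customer | $\widetilde\Theta(K/\sqrt{nm})$ |
| Theorems 2, 3 | any mixed logit | confounded, no feedback | each optimal item, $m\gtrsim K\log K$ times per customer | $\widetilde\Theta(K/\sqrt{nm})+e^{-\Theta(m/K)}$ |

*Table 1. Attractions are at most one and gaps are capped at one. The last two rows use customer identifiers and measure revenue over the logged customers.*

**Necessity.** Every algorithm has worst-case gap
$$\Omega\big(\min\{1,K/\sqrt{nm}\}+e^{-9m/K}\big).$$
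The second term does not decrease with the number of customers. It is present even when everyone sees the same fixed sequence of displays.

These results have three practical consequences.

1. **Repeat exposure is the quantity to track.** Adding customers cannot compensate for too few exposures per customer.
2. **The population can be learned long before any individual.** When $K\log^2(KT)\ll m\ll K^2$, no single history need reveal a good assortment for its owner. Together, the histories give the rate of a homogeneous sample.
3. **Personalized logs are usable as they are.** The seller does not have to model the recommender that produced them.

## 2 Related Work

**Offline assortment optimization.** Han et al. (2025) introduced item coverage, combining rank-breaking (Saha and Gaillard, 2024) with pessimism (Jin et al., 2021). Later work treats contextual MNL (Zhang et al., 2026) and robust objectives (Lu et al., 2026). Counting purchases between no-purchases goes back to Agrawal et al. (2019). Repeated observations of customers have been used under low-rank structure (Negahban et al., 2018), under Markov chain choice (Akcay et al., 2026), and for ranking from pairwise comparisons (Aiyer and Shao, 2026).

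**Average effects in panels.** Errors that are exponentially small in the panel length are known in econometrics (Chernozhukov et al., 2013; Davezies et al., 2021; Beyhum et al., 2026). Pakel and Weidner (2023) compute bounding statistics by linear programming under strict exogeneity. Bonhomme et al. (2025) characterize moment conditions that survive feedback. In our problem the fixed effect has $N$ coordinates, the target assortment may never be shown, and feedback is allowed. To our knowledge, no minimax rate or coverage threshold was known in this setting.

**Techniques.** Estimating a reciprocal through products of unbiased estimates is a known Monte Carlo device (see Lyne et al., 2015). Tag averaging builds on the Markov chain of comparisons (Negahban et al., 2017). With step size one it is a form of coupling from the past (Propp and Wilson, 1996), which Fotakis et al. (2022) applied to comparisons. Smaller steps allow a variance argument as in randomized gossip (Boyd et al., 2006). Theorem 5 uses polynomial approximation and moment matching as in Wu and Yang (2016).

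## 3 Problem Formulation

**Assortment optimization with heterogeneous customers.** There are $N$ items with known revenues $r_i\in[0,1]$. The no-purchase option $0$ has $r_0=0$. An assortment is a set $S\subseteq[N]$ with $1\le|S|\le K$, and $S_+=S\cup\{0\}$. A customer with attraction vector $v\in[0,\infty)^N$ and $v_0=1$ chooses $i\in S_+$ with probability $v_i/Z(S;v)$. Here
$$Z(S;v)=1+\sum_{i\in S}v_i,\qquad R(S;v)=\frac{\sum_{i\in S}r_iv_i}{Z(S;v)}.$$

Customer $u\in[n]$ has observed features $z_u$ and an unobserved vector $v^u$. These are fixed and arbitrary. Let $W$ bound $Z(S;v^u)$ over all customers and assortments. We can take $W=1+KV$ if attractions are at most $V$, and $W=2$ if the no-purchase probability is always at least $1/2$.

A policy maps features to assortments. For a finite class $\Pi$ and a comparator $\pi^\star\in\Pi$, usually the best policy, define
$$J(\pi)=\frac1n\sum_{u}R(\pi(z_u);v^u),\qquad \mathrm{SubOpt}(\pi)=J(\pi^\star)-J(\pi).$$
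Choosing one assortment for everyone corresponds to $\log|\Pi|\le K\log(N+1)$.

If customers are drawn i.i.d. from a population, Theorems 1 and 2 hold conditionally on the draw. By Hoeffding's maximal inequality, they then hold for the population revenue after adding the sampling error $\sqrt{2\log(2|\Pi|)/n}$.

**Offline data.** The log is a sequence of visits $(u_t,S_t,i_t)_{t\le T}$, adapted to a filtration $(\mathcal F_t)$. Our only assumption is
$$\mathbb P(i_t=i\mid\mathcal F_{t-1},u_t,S_t)=\frac{v^{u_t}_i}{Z(S_t;v^{u_t})},\qquad i\in (S_t)_+. \tag{1}$$
The pair $(u_t,S_t)$ may depend on all the vectors $v^u$ (*confounding*) and on the past (*feedback*). A log has *no feedback* if the schedule $(u_t,S_t)_{t\le T}$ is fixed in advance. Such a schedule may still be confounded.

The item coverage of customer $u$, and the fraction of customers with coverage below $m$, are
$$m_u=\min_{i\in\pi^\star(z_u)}\#\{t:u_t=u,\ i\in S_t\},\qquad \alpha_m=\frac1n\sum_u\mathbb P(m_u<m).$$
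A *rejection of $i$* is a visit at which $i$ is displayed and nothing is bought. We write $c,C$ for positive absolute constants, $\mathcal B$ for the powers of two in $[1,T]$, and
$$\ell=\log(2|\Pi|T^2),\qquad d=\lceil 8\log(4KT)\rceil.$$

## 4 Algorithms and Theoretical Results

### 4.1 Pessimistic Race

Count a customer's purchases of $i$ before her $d$-th rejection of $i$, and divide by $d$. This estimates $v_i$ without bias, whatever else was displayed. Substituting such estimates into $R$ creates a bias that does not average out over customers. The bias depends on correlations between the estimates, which an adaptive seller controls.

We split the visits into $d$ folds and form the estimate $\hat v_{ik}$ separately in each fold $k$. Put
$$\hat Z_k=1+\sum_{i\in S}\hat v_{ik},\qquad \hat A_k=\sum_{i\in S}r_i\hat v_{ik}.$$
Let fold $k$ ring at an independent time, uniform on $[0,1/\hat Z_k]$, and report $\hat A_k/\hat Z_k$ for the first fold to ring. Averaging over the ringing times gives
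$$X(S)=\int_0^{1/\max_j\hat Z_j}\ \sum_{k=1}^d\hat A_k\prod_{j\ne k}(1-s\hat Z_j)\,ds. \tag{2}$$
The integrand is affine in each fold, so correlations within a fold do not affect its mean.

**Lemma 1.** *Let any adaptive rule select the display and the fold before each choice of a customer with vector $v$. Suppose that every $i\in S$ almost surely receives $d$ rejections in every fold. Then $0\le X(S)\le1$ and*
$$|\mathbb EX(S)-R(S;v)|\le4e^{-d/8}.$$

The proof is in Appendix A.1. The bound does not depend on $K$ or $v$.

**Algorithm 1 (Pessimistic Race).** For each $B\in\mathcal B$, do the following.

1. Give every visit an independent uniform label $(b,k)\in[B]\times[d]$. The visits of $u$ with first coordinate $b$ form the *group* $(u,b)$, and $k$ is the fold.
2. Call $(u,b)$ *complete for $\pi$* if every item of $\pi(z_u)$ has at least $d$ rejections in each of its folds.
3. Give each complete group the value $X(\pi(z_u))$ and every other group the value $0$. Let $F_B(\pi)$ be the average over all $nB$ groups.

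Output the policy in a pair $(\pi,B)$ that maximizes $F_B(\pi)-\sqrt{\ell/(2nB)}$.

### 4.2 Pessimistic Tag Averaging

Fix a customer, an assortment $S$, and a step size $\eta\in(0,1/2]$. Give each $x\in S_+$ a *tag* $g(x)$, initially $r_x$. Read the customer's visits in order, and move the tags of the losing options toward the tag of the winner:

- If she buys $i\in S$, set $g(0)\leftarrow(1-\eta)g(0)+\eta g(i)$.
- If she buys nothing, set $g(i)\leftarrow(1-\eta)g(i)+\eta g(0)$ for every displayed $i\in S$.

Other visits change nothing. Let $g_t$ denote the tags after entry $t$ of the log.

**Lemma 2.** *Under (1), $M_t=\sum_{x\in S_+}v_xg_t(x)/Z(S;v)$ is a martingale with $M_0=R(S;v)$.*

The proof is in Appendix B. We cannot compute $M_T$, but it lies between the smallest and the largest tag. The smallest tag is therefore a pessimistic revenue estimate under every logging rule.

**Algorithm 2 (Pessimistic Tag Averaging).** Let $g^{u,\pi,\eta}$ be the final tags of customer $u$ for $S=\pi(z_u)$. Over $\pi\in\Pi$ and $\eta\in\{1/(2B):B\in\mathcal B\}$, maximize
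$$\frac1n\sum_u\min_xg^{u,\pi,\eta}(x)-\sqrt{32\eta\ell/n},$$
and output the maximizing policy.

Neither algorithm needs to know $W$ or the coverage.

### 4.3 Theoretical Results

**Theorem 1 (Sub-optimality gap for arbitrary logs).** *Under (1), for every $m$ with $4Wd^2\le m\le T$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le4d\sqrt{\frac{W\ell}{nm}}+\alpha_m+\frac4T.$$

The proof is in Appendix A.2. For one common assortment, attractions at most one and $\alpha_m=0$, the bound is $\widetilde O(K/\sqrt{nm})$. Setting $n=1$ recovers the non-uniform reward bound of Han et al. (2025) up to logarithms.

For the second algorithm, define the *sequential coverage* of customer $u$ by
$$\Gamma_u=\sum_{t\le T}\ \min_{i\in\pi^\star(z_u)}\mathbb P(u_t=u,\ i\in S_t,\ i_t=0\mid\mathcal F_{t-1}).$$
For example, suppose that $u$ makes $L$ visits at fixed times, and that each visit shows each optimal item with conditional probability at least $q$. Then $\Gamma_u\ge qL/W$, whatever the feedback.

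**Theorem 2 (Sub-optimality gap at the threshold).** *Let $\kappa=2\sqrt W+4K$.*

*(a) Under (1), for every $\Gamma\in(0,T]$, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le32\sqrt{\frac{\ell\log(\kappa T)}{n\Gamma}}+\kappa e^{-\Gamma/8}+\frac1n\sum_u\mathbb P(\Gamma_u<\Gamma)+\frac2T.$$

*(b) If the log has no feedback, run Algorithm 2 on a uniformly shuffled copy. Then, for every $1\le m\le T$,*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le91\sqrt{\frac{W\ell\log(\kappa T)}{nm}}+2\kappa e^{-m/(64W)}+\alpha_m+\frac2T.$$

The proof is in Appendix B. In the next two theorems, $\Pi$ consists of all constant assortments and $S^\star$ is an optimal one.

**Theorem 3 (Lower bound).** *Let $K\ge2$, $n,m\ge1$ and $N\ge(m+3)K$. For every algorithm there is an instance with attractions in $[0,1]$, no feedback, $T\le2Knm$ and all $m_u\ge m$, on which*
$$\mathbb E\,\mathrm{SubOpt}(\hat S)\ge c\Big(\min\Big\{1,\frac K{\sqrt{nm}}\Big\}+e^{-9m/K}\Big).$$

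The proof is in Sections 5.1 and 5.2. With $W=K+1$, Theorem 2(b) gives the homogeneous rate as soon as $m\ge CK\log(nK)$. If $m\le K\log n/36$, Theorem 3 forces a gap of at least $cn^{-1/4}$. The threshold is therefore $\Theta(K\log n)$ once $n$ exceeds a fixed power of $K$.

For identical customers, uniform rewards improve the rate by a factor $\sqrt K$ (Han et al., 2025). That advantage is lost here, but uniform rewards still help computationally.

**Theorem 4 (Uniform rewards).** *Let $r_i=1$ for all items.*

*(a) If $K\ge2$, $n\ge16K$ and $N\ge(n+2)K$, the lower bound $c\min\{1,K/\sqrt{nm}\}$ holds over instances as in Theorem 3.*

*(b) Under the conditions of Theorem 1, a polynomial-time algorithm achieves*
$$\mathbb EJ(\hat S)\ge(1-1/e)J(S^\star)-4d\sqrt{\frac{W\ell}{nm}}-\alpha_m-\frac{2d+4}T.$$

The proofs are in Section 5.3 and Appendix A.3.

Shorter histories suffice when displays are stationary. In a *stationary panel*, customers are i.i.d. and each makes $L$ visits. Her displays are i.i.d. from an unknown distribution of her own, which may depend on her preferences. The panel has *coverage $\gamma$* if, for every customer, each item of $\pi^\star(z)$ is rejected with probability at least $\gamma$ per visit. Here we measure the gap by the population revenue.

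**Theorem 5 (Stationary panels).** *Let $0<\gamma\le1/8$, $n\ge2$, and*
$$\mathcal E=\min\big\{L\sqrt\gamma,\ \sqrt{\gamma L\log n},\ \log n\big\}.$$
*An algorithm that knows $\gamma$ and $W$ has expected gap at most $CK\sqrt{W\log(2|\Pi|)}\,e^{-c\mathcal E}$. Every algorithm has worst-case expected gap at least $ce^{-C\mathcal E}$, already for $N=2$, $K=1$ and $W=2$.*

The proofs are in Appendix C and Section 5.4. With enough customers, learning is thus possible for $\gamma^{-1/2}\ll L\ll\gamma^{-1}$. In that range a typical customer may never have seen a given optimal item.

## 5 Proof of Lower Bound Results

### 5.1 The Sampling Term

This term already arises for identical customers. We adapt the construction of Han et al. (2025).

Take $K$ pairs of *candidate* items with revenue one. A vector $\sigma\in\{\pm1\}^K$ selects a good item in each pair. Good items have attraction $(1+\epsilon)/(2K)$ and the other candidates have attraction $1/(2K)$, where
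$$\epsilon=\tfrac13\min\{1,K/\sqrt{nm}\}.$$
Add $K-1$ *decoys* with attraction one and revenue zero. All remaining items have attraction zero. Each customer sees each candidate $m$ times, together with the decoys.

Dropping non-candidates and adding candidates never lowers revenue, so assume that $\hat S$ consists of $K$ candidates. The function $w/(1+w)$ has slope at least $1/4$ on $[0,1]$. Missing $h$ good items therefore costs at least $h\epsilon/(8K)$.

Estimate $\sigma_j$ by the member of pair $j$ in $\hat S$, and arbitrarily if there is not exactly one. Equally many pairs contribute two items and no item. Hence this estimate makes at most $2h$ errors.

A displayed candidate with attraction $v$ is bought with probability $v/(K+v)\in[1/(4K^2),1/2]$. Flipping $\sigma_j$ changes this probability by at most $\epsilon/(2K^2)$ on $2nm$ visits. It leaves the conditional law of the other outcomes unchanged. The Bernoulli bound $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$ gives a total divergence of at most $4nm\epsilon^2/K^2\le1/2$.

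Neighboring instances are thus within total variation $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), some $\sigma$ has at least $K/4$ expected errors. Its expected gap is at least $\epsilon/64$.

### 5.2 The Exponential Term

**Construction.** Let $r_1=1$ and $r_2=1/5$, and let all other revenues be zero. Every customer has $v_2=1$ and $v_1\in\{0,1\}$. Take disjoint decoy sets $D_1,\dots,D_m$ of size $K-1$. Everyone sees $\{1\}\cup D_t$ once for each $t\le m$, and sees $\{2\}$ $m$ times.

A customer's type is $(v_1,\zeta)$ with $\zeta\in\{0,1\}^m$. Each item of $D_t$ has attraction $\zeta_t(1+v_1)/2$.

**Two indistinguishable populations.** Put $\beta=2/(K+1)$. Let $Q_{v_1}$ be the choice law under $\{1\}$, and let $U_t$ be uniform on $D_t$. The choice from $\{1\}\cup D_t$ has law
$$Q_{v_1}\ \text{ if }\zeta_t=0,\qquad \beta Q_{v_1}+(1-\beta)U_t\ \text{ if }\zeta_t=1.$$
Integrating $\zeta_t$ against the signed measure $\nu=(\delta_1-\beta\delta_0)/(1-\beta)$ gives $U_t$, which does not depend on $v_1$.

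Split $\nu^{\otimes m}=\nu_+-\nu_-$ into its positive and negative parts. Their masses are $(\Theta\pm1)/2$, where
$$\Theta=\Big(\frac{1+\beta}{1-\beta}\Big)^m=\Big(1+\frac4{K-1}\Big)^m\le e^{8m/K}.$$
Define probability distributions on types by
$$G_\pm=(\delta_1\otimes\nu_\pm+\delta_0\otimes\nu_\mp)/\Theta.$$
Their difference is $(\delta_1-\delta_0)\otimes\nu^{\otimes m}/\Theta$, so they give the same law to a customer's entire history. However, $G_\pm(v_1=1)=1/2\pm1/(2\Theta)$.

**The decision.** Every assortment containing item 2 is dominated by $\{1,2\}$, and every other assortment is dominated by $\{1\}$. Both are covered. If $\bar p$ is the fraction of customers with $v_1=1$, then
$$J(\{1\})-J(\{1,2\})=(2\bar p-1)/10.$$
Choose a uniform sign, and draw the customers i.i.d. from the corresponding $G_\pm$. The event $\{2\in\hat S\}$ has the same probability under both signs. Also $\mathbb E|\bar p-\mathbb E\bar p|\le1/(2\sqrt n)$ under each sign. The average gap is therefore at least
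$$\frac1{20\Theta}-\frac1{10\sqrt n}.$$

If $n\ge16\Theta^2$, this is at least $1/(40\Theta)$. Otherwise $K/\sqrt{nm}\ge e^{-m/K}/(4\Theta)$, and Section 5.1 gives a gap of at least $ce^{-9m/K}$. Taking the larger of the sampling and exponential bounds proves Theorem 3. ∎

### 5.3 The Uniform-Reward Setting

Modify Section 5.1 by setting all revenues to one and giving each customer her own $K-1$ decoys. These have attraction one for her and zero for everyone else. She sees the candidates together with her own decoys, so the divergence bound is unchanged.

Suppose that $\hat S$ contains a decoy, and replace it by a missing candidate. The removal costs at most $1/n$. At least $n-K$ customers have none of their decoys in $\hat S$, and each of them gains at least $1/(8K)$. For $n\ge16K$ the replacement does not lower $J$. We may again assume that $\hat S$ consists of $K$ candidates, and the rest of Section 5.1 proves Theorem 4(a). ∎

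### 5.4 Stationary Panels

Let $r_1=r_2=1$. A customer of type $x\in[\gamma,\gamma+1/4]$ has $v_1=\gamma/x$. She sees $\{1\}$ with probability $x+\gamma\le1/2$, and otherwise sees $\{2\}$. The attraction $v_2\le1$ is common to everyone.

In one visit, item 1 is rejected with probability $x$ and bought with probability $\gamma$. Item 2 is rejected with probability at least $1/4$. So coverage holds, and the law of a visit is affine in $x$, with a slope of $\ell_1$ norm $2$. Item 1 earns $f(x)=\gamma/(x+\gamma)$.

Suppose that two populations differ by $\Delta$ in $\mathbb Ef$, and that their data are within total variation $1/2$. Placing the revenue of item 2 at the midpoint forces an expected gap of at least $\Delta/8$ under one of them.

We use two classical facts.

- For $w>1$, the best uniform error in approximating $1/(w-y)$ on $[-1,1]$ by polynomials of degree $k$ is $(w-\sqrt{w^2-1})^k/(w^2-1)$ (Timan, 1963, §2.11).
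- For a continuous function on a compact interval, there are two probability measures with the same first $k$ moments whose integrals of the function differ by twice its best degree-$k$ error (see Wu and Yang, 2016).

Apply these on $[\gamma,\gamma+b]$, where $\gamma\le b\le1/4$, with $w=1+4\gamma/b$. Since $w\le5$ and $\operatorname{arccosh}w\le\sqrt{2(w-1)}$, we obtain populations with $k$ matching moments and
$$\Delta=\frac{(w-\sqrt{w^2-1})^k}{w+1}\ge\tfrac16e^{-k\sqrt{8\gamma/b}}.$$

We now obtain the three terms of $\mathcal E$.

(i) Take $k=L$ and $b=1/4$. The data laws coincide, giving the bound $ce^{-6L\sqrt\gamma}$.

(ii) Mix $x=\gamma$ and $x=2\gamma$ with weights $1/2\pm1/(8\sqrt n)$, in the two possible orders. Even the samples of types have divergence at most $1/2$. This gives the bound $c/\sqrt n$.

(iii) Take $k=\lceil\log_2n\rceil$ and $b=k/(12L)$, and suppose first that $\gamma\le b\le1/4$. Expand the law of one history in powers of $x-\gamma$. The two mixtures differ in $\ell_1$ by at most
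$$\sum_{j>k}\binom Lj(2b)^j\le\sum_{j>k}(2ebL/j)^j\le2^{-k}.$$
The full datasets are then within total variation $1/2$, giving $ce^{-C\sqrt{\gamma L\log n}}$. If $b>1/4$, then $L<k$ and (i) implies this bound. If $b<\gamma$, then $\log n\le\sqrt{12\gamma Lk}$ and (ii) implies it. ∎

## 6 Conclusion

Optimal item coverage does not depend on customers being alike or on logging being unconfounded. Counted per customer, it gives the homogeneous minimax rate above a threshold that is nearly linear in the assortment size.

Several limits remain. Under arbitrary feedback, our upper and lower thresholds differ by a logarithmic factor. For general revenues, each policy can be scored in polynomial time, but we do not give an efficient search over assortments. Exact optimization is NP-hard even for a known mixture (Rusmevichientong et al., 2014). We also assume that no-purchases are recorded and that each customer's preferences stay fixed during the log.

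## Appendix A. Proof of Upper Bounds for Pessimistic Race

Feedback makes folds, groups and customers dependent. We use the following rule in place of independence.

**Product rule.** Suppose that at most one of finitely many nonnegative supermartingales changes at each step. Then their product is a supermartingale. The same holds for bounded martingales. Indeed, the increment of the product is $\sum_j(H^j_t-H^j_{t-1})\prod_{k\ne j}H^k_{t-1}$.

### A.1 Proof of Lemma 1

Write $Z=Z(S;v)$ and $R=R(S;v)$. For each $i\in S$ and fold $k$, the *state* records two numbers:

- $h_{ik}$, the number of rejections still needed, initially $d$;
- $G_{ik}$, the number of purchases made while $h_{ik}>0$.

When all $h_{ik}$ have reached zero, $\hat v_{ik}=G_{ik}/d$.

**Step 1: products across folds are unbiased.** For $\xi\in(0,1]$, the process
$$\xi^{G_{ik}}\big(1+(1-\xi)v_i\big)^{-h_{ik}}$$
is a bounded martingale. A purchase has relative increment $\xi-1$, a rejection has relative increment $(1-\xi)v_i$, and a purchase is $v_i$ times as likely as a rejection.

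Pick one item in each fold and apply the product rule. The terminal counts of these items are independent, with generating functions $(1+(1-\xi)v_i)^{-d}$ and means $dv_i$. By expanding, we get for any affine functions $\phi_k$ that
$$\mathbb E\prod_k\phi_k(\hat v_{\cdot k})=\prod_k\phi_k(v). \tag{3}$$

**Step 2: an exponential moment.** For $0\le\lambda\le1/(4Z)$, consider the process $\exp\big(\lambda\sum_{i\in S}(G_{ik}+2v_ih_{ik})\big)$. At a visit in fold $k$, let $a\le Z$ be the total attraction of the displayed items $i\in S$ with $h_{ik}>0$. The drift of the process is a positive multiple of
$$a(e^\lambda-1)+e^{-2\lambda a}-1\le\tfrac32\lambda a-\tfrac32\lambda a=0.$$
Use $\lambda=t_k/d$ in fold $k$. The product rule and Fatou's lemma give
$$\mathbb E\exp\Big(\sum_kt_k\hat Z_k\Big)\le\exp\Big(2Z\sum_kt_k\Big)\qquad\text{for }0\le t_k\le \frac d{4Z}. \tag{4}$$

Set $s_0=1/(8Z)$, $H=\exp(s_0\sum_k\hat Z_k)$ and $E=\{\max_k\hat Z_k\le8Z\}$. Since $\mathbf 1\{\hat Z_k>8Z\}\le\exp(ds_0\hat Z_k-d)$, inequality (4) yields
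$$\mathbb E[H\mathbf 1_{E^c}]\le de^{-d/2}. \tag{5}$$

**Step 3: truncating the integral.** Let $\psi(s)$ be the integrand in (2), and put $P(s)=\prod_k(1-s\hat Z_k)$. On the range of integration, $0\le\psi\le-P'$. Hence $0\le X\le1$.

Define $\widetilde X=\int_0^{s_0}\psi(s)\,ds$. By (3), $\mathbb E\psi(s)=dRZ(1-sZ)^{d-1}$. Therefore
$$\mathbb E\widetilde X=R\big(1-(7/8)^d\big),\qquad \mathbb EP(s_0)=(7/8)^d.$$
On $E$ we have $0\le X-\widetilde X\le P(s_0)$. On every outcome, $|P(s_0)|\le H$ and $|\widetilde X|\le\prod_k(1+s_0\hat Z_k)-1\le H-1$. Thus
$$|X-\widetilde X|\le P(s_0)+2H\mathbf 1_{E^c}.$$
With (5), this gives $|\mathbb EX-R|\le2(7/8)^d+2de^{-d/2}\le4e^{-d/8}$. ∎

### A.2 Proof of Theorem 1

Fix $B$. The labels are independent of the log, so we may regard each as drawn just before the corresponding choice. For the analysis only, extend the log by singleton displays until every item has $d$ rejections in every fold of every group. Let $\bar X_B(\pi)$ be the average of (2) over all groups of the extended log. Groups that were already complete keep their values, so
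$$\bar X_B(\pi)-\iota_B(\pi)\le F_B(\pi)\le\bar X_B(\pi), \tag{6}$$
where $\iota_B(\pi)$ is the fraction of groups that were incomplete.

**Concentration.** Fix $\pi$ and $\lambda\in\mathbb R$. For a group of customer $u$ in state $\omega$, let $\Phi_u(\omega)$ be the supremum of $\mathbb Ee^{\lambda X}$ over all adaptive rules that start at $\omega$ and finish almost surely. Any visit can be followed by a nearly optimal continuation. Hence $\Phi_u$, evaluated at the current state, is a bounded supermartingale under every rule.

Its terminal value is $e^{\lambda X}$. By Lemma 1, Hoeffding's lemma and $4e^{-d/8}\le1/T$, its initial value is at most
$$\exp\big(\lambda R(\pi(z_u);v^u)+|\lambda|/T+\lambda^2/8\big).$$
A visit changes only one group, so the product rule applies across all $nB$ groups. Put $\rho_B=\sqrt{\ell/(2nB)}$. A Chernoff bound and a union bound show that, with probability at least $1-1/T$,
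$$|\bar X_B(\pi)-J(\pi)|\le\rho_B+1/T\qquad\text{for all }\pi\in\Pi,\ B\in\mathcal B. \tag{7}$$
On this event, every score $F_B(\pi)-\rho_B$ is at most $J(\pi)+1/T$. Comparing with the score of $\pi^\star$ and using (6), we get for every $B$ that
$$\mathrm{SubOpt}(\hat\pi)\le2\rho_B+2/T+\iota_B(\pi^\star).$$

**Completeness.** Choose $B\in\mathcal B$ with $m/(8Wd^2)\le B\le m/(4Wd^2)$, and put $p=1/(WBd)$. Fix $u$, $i$ and a label. Each display of $i$ to $u$ is a rejection carrying that label with conditional probability at least $p$. Hence
$$2^{-\#\text{such rejections}}\exp(p\cdot\#\text{displays}/2)$$
is a supermartingale. The probability of at least $m$ displays but fewer than $d$ such rejections is at most $2^de^{-pm/2}\le e^{-d}$.

A union bound over items and folds gives $\mathbb E\iota_B(\pi^\star)\le\alpha_m+Kde^{-d}\le\alpha_m+1/T$. Also $2\rho_B\le4d\sqrt{W\ell/(nm)}$. Adding the failure probability in (7) proves the theorem. ∎

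### A.3 Proof of Theorem 4(b)

Now $R=1-1/Z$. Replace (2) by
$$X'(S)=1-(d+1)\int_0^1\prod_k\big(1-s\hat Z_k(S)\big)_+\,ds\ \in[0,1].$$
Put $\widetilde X'=1-(d+1)\int_0^{s_0}P(s)\,ds$. By (3), $|\mathbb E\widetilde X'-R|\le(7/8)^d$. On $E$, $|X'-\widetilde X'|\le(d+1)P(s_0)$. On every outcome, $|X'-\widetilde X'|\le1+(d+1)s_0H\le(d+1)H$. As in Step 3, the bias of $X'$ is at most $4(d+1)e^{-d/8}\le(d+1)/T$.

Let $F_B(S)$ be the average of $X'$ over all groups, computed from the counts $G_{ik}$ reached at the end of the actual log. Extending the log can only increase these counts, and $X'$ increases with them. So (6) still holds, and (7) holds with $(d+1)/T$ in place of $1/T$.

Each factor $(1-s\hat Z_k(S))_+$ is nonnegative, nonincreasing and supermodular in $S$. Products preserve these three properties. Hence $F_B$ is monotone and submodular, with $F_B(\emptyset)=0$. Evaluating it requires only integrals of degree-$d$ polynomials.

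The greedy algorithm finds $S_B$ with $F_B(S_B)\ge(1-1/e)F_B(S^\star)$ (Nemhauser et al., 1978). Output the $S_B$ that maximizes $F_B(S_B)-\rho_B$. The argument of A.2 gives the stated bound. ∎

## Appendix B. Proof of Upper Bounds for Tag Averaging

### B.1 Proof of Lemma 2 and a Drift Identity

Fix $u$, $S$ and $\eta$, and write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. Put $\mu_x=v_x/Z(S;v)$ and
$$a_i=\mathbb P(u_t=u,\,i\in S_t,\,i_t=0\mid\mathcal F_{t-1}),\qquad \delta_i=g_{t-1}(i)-g_{t-1}(0),\qquad D_t=\sum_{i\in S}\mu_ia_i\delta_i^2.$$
By (1), customer $u$ buys $i$ with conditional probability $v_ia_i$. Thus tag $0$ moves by $\eta\delta_i$ with probability $v_ia_i$, and tag $i$ moves by $-\eta\delta_i$ with probability $a_i$. Since $\mu_0v_i=\mu_i$, these contributions to $\mathbb E_{t-1}(M_t-M_{t-1})$ cancel. This proves Lemma 2. ∎

Let $Q_t(y)=\sum_x\mu_x(g_t(x)-y)^2$. For any $\mathcal F_{t-1}$-measurable $y$, the same calculation gives
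$$\mathbb E_{t-1}\sum_x\mu_x\big(g_t(x)-g_{t-1}(x)\big)^2=2\eta^2D_t, \tag{8}$$
$$\mathbb E_{t-1}Q_t(y)-Q_{t-1}(y)=-2\eta(1-\eta)D_t\le-\eta D_t. \tag{9}$$

### B.2 Proof of Theorem 2

**Step 1: concentration.** For $|\lambda|\le1/(8\eta)$, put $\theta=8\eta\lambda^2\le|\lambda|$ and $Y_t=\lambda M_t+\theta Q_t(1/2)$. Tags stay in $[0,1]$, so
$$|Y_t-Y_{t-1}|\le2|\lambda|\sum_x\mu_x|g_t(x)-g_{t-1}(x)|\le1.$$
By (8) and Jensen's inequality, this increment has conditional second moment at most $\theta\eta D_t$. By (9), its conditional mean is at most $-\theta\eta D_t$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $e^{Y_t}$ is a supermartingale.

Apply the product rule across customers, and use $0\le Q_t(1/2)\le1/4$. This gives
$$\mathbb E\exp\Big(\lambda\sum_u(M_T^u-M_0^u)\Big)\le e^{8n\eta\lambda^2}.$$
For larger $|\lambda|$, the same bound follows from $|M^u_T-M^u_0|\le1$. Put $\rho_\eta=\sqrt{32\eta\ell/n}$. With probability at least $1-1/T$, for all $\pi$ and all $\eta$ in the grid,
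$$\Big|\frac1n\sum_uM_T^u-J(\pi)\Big|\le\rho_\eta. \tag{10}$$

**Step 2: covered tags nearly agree.** Take $S=\pi^\star(z_u)$. We claim that
$$\mathbb E\big[(\max_xg_T(x)-\min_xg_T(x))\,\mathbf 1\{\Gamma_u\ge\Gamma\}\big]\le\kappa e^{-\eta\Gamma/4}. \tag{11}$$

Let $\gamma_t=\min_{i\in S}a_i$ at step $t$, let $\Lambda_t=\sum_{s\le t}\gamma_s$, and let $V_t=Q_t(M_t)=\min_yQ_t(y)$. Then
$$D_t\ge\gamma_tQ_{t-1}(g_{t-1}(0))\ge\gamma_tV_{t-1}.$$
By (9) with $y=M_{t-1}$, the process $e^{\eta\Lambda_t}V_t$ is a supermartingale. Let $\tau$ be the first time at which $\Lambda_t\ge\Gamma/2$, or $T$ if there is none. With $A=\{\Lambda_\tau\ge\Gamma/2\}$, optional stopping gives
$$\mathbb E[V_\tau\mathbf 1_A]\le\tfrac14e^{-\eta\Gamma/2}.$$

For $t\ge\tau$, $Q_t(M_\tau)$ is a nonnegative supermartingale that starts at $V_\tau$. Integrating its maximal inequality gives
$$\mathbb E\Big[\max_{t\ge\tau}\sqrt{Q_t(M_\tau)}\ \Big|\ \mathcal F_\tau\Big]\le2\sqrt{V_\tau}.$$
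Put $\xi=\max_{t\ge\tau}|g_t(0)-M_\tau|$. Since $\mu_0\ge1/W$, we obtain $\mathbb E[\xi\mathbf 1_A]\le\sqrt We^{-\eta\Gamma/4}$.

Let $k_i$ count the customer's rejections of $i$ after $\tau$. Tag $i$ moves only toward tag $0$, so
$$|g_T(i)-M_\tau|\le\xi+(1-\eta)^{k_i}.$$
Since $1-\eta a_i\le e^{-\eta\gamma_t}$ at each step, $\mathbb E[(1-\eta)^{k_i}e^{\eta(\Lambda_T-\Lambda_\tau)}]\le1$. On $\{\Gamma_u\ge\Gamma\}$, the event $A$ holds and $\Lambda_T-\Lambda_\tau\ge\Gamma/2-1$. Therefore
$$\mathbb E\big[(1-\eta)^{k_i}\mathbf 1\{\Gamma_u\ge\Gamma\}\big]\le2e^{-\eta\Gamma/2}.$$
The range of the tags is at most $2\xi+2\sum_i(1-\eta)^{k_i}$, which proves (11).

**Step 3: part (a).** On the event (10), every score of a policy $\pi$ is at most $J(\pi)$. The score of $(\pi^\star,\eta)$ is at least $J(\pi^\star)-2\rho_\eta$ minus the average range of its tags. Hence
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le2\rho_\eta+\kappa e^{-\eta\Gamma/4}+\frac1n\sum_u\mathbb P(\Gamma_u<\Gamma)+\frac1T.$$
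Put $\eta_0=4\log(\kappa T)/\Gamma$. If $\eta_0\ge1/2$, take $\eta=1/2$. Otherwise take a grid point in $[\eta_0,2\eta_0]$. In both cases $\eta\le2\eta_0$ and $\kappa e^{-\eta\Gamma/4}\le\kappa e^{-\Gamma/8}+1/T$. This proves (a).

**Step 4: part (b).** Without feedback the choices are independent. The shuffled log therefore satisfies (1), for the filtration that reveals its entries one at a time.

Suppose that $u$ sees $i$ in $m'\ge m$ visits. The number of these visits among the first $\lfloor T/4\rfloor$ entries is hypergeometric, with mean at most $m'/4$. It exceeds $m'/2$ with probability at most $e^{-m/12}$, since Chernoff bounds hold without replacement (Hoeffding, 1963, Theorem 4).

If this happens for no $i\in\pi^\star(z_u)$, then $\gamma_t\ge m/(2WT)$ for every $t\le\lfloor T/4\rfloor+1$. Thus $m_u\ge m$ implies
$$\mathbb P\big(\Gamma_u<m/(8W)\big)\le Ke^{-m/12}.$$
Apply (a) with $\Gamma=m/(8W)$. ∎

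## Appendix C. Proof of the Upper Bound for Stationary Panels

Fix a customer and an assortment $S$. Run the tags with $\eta=1/2$, and index time by her own visits. The rejection probabilities $a_i$ are now constant. Conditional on her type, $\mathbb Eg_t=P^tr$, where the Markov matrix $P$ has off-diagonal entries
$$P(0,i)=v_ia_i/2,\qquad P(i,0)=a_i/2,$$
and no others. Items with $v_i=0$ never affect tag $0$, so we omit them from $P$.

The matrix $P$ is reversible with respect to $\mu$, and its diagonal entries are at least $1/2$. Its Dirichlet form is $\frac12\sum_i\mu_ia_i(f_i-f_0)^2$. On mean-zero functions its spectrum therefore lies in $[0,1-\min_ia_i/2]$.

**The polynomial.** Put
$$k=\min\{L,\lceil(\log n)/8\rceil\},\qquad h=\lfloor L/k\rfloor,\qquad \beta=1-(1-\gamma/2)^h,\qquad y=\frac2{1-\beta}.$$
With $\mathsf T_k$ the Chebyshev polynomial, define
$$q(x)=\frac{\mathsf T_k(yx-1)}{\mathsf T_k(y-1)}=\sum_{j=0}^kq_jx^j.$$
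Then $q(1)=1$, and $q$ increases on $[1-\beta,1]$. On $[0,1-\beta]$,
$$|q|\le\varepsilon:=1/\mathsf T_k(y-1)\le2e^{-2k\sqrt\beta}.$$
Since $\beta\ge\frac18\min\{1,\gamma L/k\}$, we have $\varepsilon\le2e^{-c\mathcal E}$. All roots of $q$ are positive, so
$$\sum_j|q_j|=|q(-1)|\le\Big(\frac{2(y+1)}{y-1}\Big)^k\le6^k\le6n^{1/4}.$$

**The score.** Let $N_i(t)$ count the rejections of $i$ in the first $t$ visits, and define
$$Y(S)=\sum_{j=0}^kq_j\Big[g_{jh}(0)-\sqrt W\sum_{i\in S}2^{-N_i(jh)}\Big].$$
With $x_i=(1-a_i/2)^h$, its conditional mean is
$$\mathbb EY(S)=[q(P^h)r](0)-\sqrt W\sum_{i\in S}q(x_i).$$
The spectral theorem and $\mu_0\ge1/W$ give
$$\big|[q(P^h)r](0)-R(S;v)\big|\le\sqrt W\max_{0\le x\le\max_ix_i}|q(x)|\le\sqrt W\Big(\sum_{i\in S}q(x_i)+(K+1)\varepsilon\Big).$$
The second inequality uses $q\ge-\varepsilon$ on $[0,1]$ and the monotonicity of $q$ beyond $1-\beta$.

It follows that $\mathbb EY(S)\le R(S;v)+(K+1)\sqrt W\varepsilon$ for every $S$. If $S$ is covered, all $x_i\le1-\beta$, and the first inequality also gives $\mathbb EY(S)\ge R(S;v)-(K+1)\sqrt W\varepsilon$.

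Output the policy that maximizes the average of $Y(\pi(z_u))$ over customers. The summands are i.i.d. and bounded in absolute value by $6(K+1)\sqrt Wn^{1/4}$. By Hoeffding's maximal inequality, the expected gap is at most
$$2(K+1)\sqrt W\Big(\varepsilon+6n^{-1/4}\sqrt{2\log(2|\Pi|)}\Big).$$
Since $\mathcal E\le\log n$, this is at most $CK\sqrt{W\log(2|\Pi|)}\,e^{-c\mathcal E}$. ∎
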